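# Worst-case gains of RLT and Lagrangian relaxations for the standard pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Gupte, Ahmed, Dey and Cheon studied three partial RLT relaxations and two Lagrangian relaxations as ways of strengthening the *pq*-relaxation of the pooling problem. We ask by what factor each of them can improve the *pq*-bound. We consider standard instances with $n$ outputs in which no pool–output arc has a larger capacity than its output. The best upper bound known for these factors was $n$. We prove that they are exactly $1$, $4/3$ and $2$ for the three RLT relaxations. Convexifying all bilinear terms over the entire flow polytope gains at most $(e-1)/(e-2)<2.393$, for any number of specifications, and can gain more than $2.310$. When supplies are ample, this factor is exactly $e/(e-1)$. The remaining Lagrangian relaxation dominates all the others and can gain the full factor $n$. All these lower bounds hold with one specification. Finally, when the number of specifications is unrestricted and P $\ne$ NP, no polynomial time bound is always within a factor $e/(e-1)-\varepsilon$ of the weaker Lagrangian bound, or within a factor $n^{1-\varepsilon}$ of the stronger one.

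**Keywords** Pooling problem · Bilinear program · RLT · Lagrange relaxation · Correlation gap

## 1 Introduction

In the pooling problem, raw materials travel from inputs to outputs through a capacitated network and may be mixed on the way in tanks called pools. Each output accepts only blends whose specifications lie in given ranges, and the goal is to find a flow of minimum cost. All streams leaving a pool have the same composition. This requirement makes the problem a bilinear program (Haverly, 1978), and the problem is NP-hard even with one pool (Alfaki and Haugland, 2013).

The usual lower bound is the value $z^{pq}$ of the *pq*-relaxation (Tawarmalani and Sahinidis, 2002). Gupte et al. (2017) showed that this linear program (LP) convexifies the bilinear terms at each pool separately, and they examined what happens when more of the network is included. They proposed three relaxations $\mathscr R_1,\mathscr R_2,\mathscr R_3$ based on the Reformulation Linearization Technique (RLT), and a bound $z^{S_J}$ that convexifies at each output. They also studied the Lagrangian bound $z^{\rm LAG2}$ of Almutairi and Elhedhli (2009), which convexifies over the whole flow polytope, and a new Lagrangian bound $z^{\rm LAG3}$. In their experiments $\mathscr R_2$ moved the bound by less than one percent and $z^{\rm LAG2}$ did not move it at all, whereas $z^{\rm LAG3}$ often closed much of the gap. They left open whether the Lagrangian relaxations have tractable formulations.

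Little is known about the size of these improvements in general. Dey and Gupte (2015) proved that $z^{pq}$ is within a factor $n$ of the optimum, where $n$ is the number of outputs, and that this is tight. Hence no relaxation gains more than a factor $n$, and we are not aware of a better general bound for any of those above. Inequality descriptions for bilinear terms over a polytope and one simplex were developed by Davarnia et al. (2017) and, for network polytopes, by Khademnia and Davarnia (2025). Worst-case comparisons between McCormick relaxations and convex hulls are available for a single bilinear function over a box, where the ratio can grow with the dimension (Luedtke et al., 2012; Boland et al., 2017). Other pooling relaxations, such as those of Dey et al. (2020) and Luedtke et al. (2020), convexify different substructures and are not covered by our bounds.

Our first contribution is to show that, except for $z^{\rm LAG3}$, all the bounds of Gupte et al. are within an absolute constant of $z^{pq}$. Our second contribution is a set of examples that match these constants, in all cases but one exactly. Table 1 summarizes both.

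| Bound $z$ | All instances | Ample supply (Definition 2.1) |
|---|---|---|
| $z^{R_1}$ | $1$ | $1$ |
| $z^{R_2}$, $z^{S_J}$ | $4/3$ | $4/3$ |
| $z^{R_3}$ | $2$ | $4/3$ |
| $z^{\rm LAG2}$ | between $\frac1{1-\Omega}\approx2.310$ and $\frac{e-1}{e-2}\approx2.392$ | $\frac e{e-1}$ |
| $z^{\rm LAG3}$, with $n$ outputs | $n$ | $n$ |

**Table 1** Supremum of $z^{pq}/z$ over standard instances that satisfy Assumption 2.1 and have $z^{pq}<0$. The number $\Omega\approx0.567$ solves $\Omega=e^{-\Omega}$.

Thirdly, we answer the tractability question negatively for an unrestricted number of specifications. Unless P = NP, the *pq*-bound is already the best polynomial time approximation of $z^{\rm LAG2}$ under ample supply, and it is essentially the best one of $z^{\rm LAG3}$.

In §2 we restate the relaxations in terms of random flows. The upper bounds are proved in §3 and the examples are given in §4. Tractability is the subject of §5. Our arguments borrow the viewpoint of correlation gaps (Agrawal et al., 2012) and contention resolution (Chekuri et al., 2014). More specific debts are noted where they arise.

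*Notation* We write $x^+=\max\{x,0\}$, and $[\mathcal E]$ for the indicator of an event $\mathcal E$. Expectation and probability are $\mathbf E$ and $\mathbf P$. A dot in place of an index, as in $y_{l\cdot}$, denotes the vector over that index. Statement numbers from Gupte et al. (2017) refer to the manuscript version.

## 2 Problem formulation and relaxations

### 2.1 The *pq*-formulation

A standard instance has inputs $I$, pools $L$, outputs $J$ with $|J|=n$, and arcs $A\subseteq(I\times L)\cup(L\times J)\cup(I\times J)$. Every pool has incoming and outgoing arcs, and $I_l$ is the set of inputs adjacent to pool $l$. Nodes and arcs have positive finite capacities $u_t$ and $u_{st}$, and arcs have costs $c_{st}$ of either sign. Variables on missing arcs are zero. The following is assumed throughout.

**Assumption 2.1** $u_{lj}\le u_j$ for every arc $(l,j)\in L\times J$.

This can always be arranged without changing the feasible flows. It holds under the usual convention $u_{st}=\min\{u_s,u_t\}$.

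**Definition 2.1** An instance has *ample supply* if $u_{il}\ge u_l$ for every arc $(i,l)\in I\times L$ and $u_i\ge\sum_tu_{it}$ for every $i\in I$.

Let $F$ be the polytope of flows $y\ge0$ that respect all capacities and are balanced at the pools. For $l\in L$ and $j\in J$, let

$$Y_l=\Big\{y_{l\cdot}:0\le y_{lj}\le u_{lj},\ \sum_jy_{lj}\le u_l\Big\},\qquad Y_j=\Big\{y_{\cdot j}:0\le y_{tj}\le u_{tj},\ \sum_ty_{tj}\le u_j\Big\}.$$

Input $i$ has level $\lambda_{ik}$ of specification $k$, and $v_{ilj}$ denotes the flow along the path $(i,l,j)$. Let $M$ be the polytope of pairs $(y,v)$ with $y\in F$, $v\ge0$ and

$$\sum_jv_{ilj}=y_{il},\qquad\sum_iv_{ilj}=y_{lj},\qquad \mu^{\min}_{jk}\sum_ty_{tj}\le\sum_i\lambda_{ik}\Big(y_{ij}+\sum_lv_{ilj}\Big)\le\mu^{\max}_{jk}\sum_ty_{tj}.\tag{1}$$

Let $\Delta$ be the set of $q\ge0$ with $\sum_{i\in I_l}q_{il}=1$ for all $l$. The optimal value $z^*$ of the pooling problem is the minimum of $c^\top y$ subject to $q\in\Delta$, $(y,v)\in M$ and $v_{ilj}=q_{il}y_{lj}$. The bound $z^{pq}$ is the minimum of $c^\top y$ over

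$$\mathscr{PQ}=\{(q,y,v):q\in\Delta,\ (y,v)\in M,\ v_{il\cdot}\in q_{il}Y_l\ \ \forall l\in L,\ i\in I_l\}.$$

### 2.2 Stronger relaxations

The relaxations in Gupte et al. (2017, §3.3 and §3.4) are built from the sets

$$\begin{aligned}
\mathcal S_j&=\{(q,y_{\cdot j},v_{\cdot\cdot j}):q\in\Delta,\ y_{\cdot j}\in Y_j,\ v_{ilj}=q_{il}y_{lj}\ \forall i,l\},\\
\tilde{\mathcal S}&=\{(q,y,v):q\in\Delta,\ y\in F,\ v_{ilj}=q_{il}y_{lj}\ \forall i,l,j\},\\
\breve{\mathcal S}&=\{(q,y,v,\xi):q\in\Delta,\ (y,v)\in M,\ \xi_{ilj}=q_{il}y_{lj}\ \forall i,l,j\}.
\end{aligned}$$

We view each relaxation as a polytope in the $(q,y,v)$-space.

- $\mathscr R_1$ adds to $\mathscr{PQ}$ linearized products $q_{il}y_{i'l}$, constrained only by the bounds on $y_{i'l}$ and by $q\in\Delta$. Its value is $z^{R_1}$.
- $\mathscr R_2$ adds the level-1 RLT relaxation of every $\mathcal S_j$, and $\mathscr C_J$ adds every $\operatorname{conv}(\mathcal S_j)$. Their values are $z^{R_2}$ and $z^{S_J}$.
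- $\mathscr R_3$ adds the level-1 RLT relaxation of $\tilde{\mathcal S}$, and $\mathscr L_2$ adds $\operatorname{conv}(\tilde{\mathcal S})$. Their values are $z^{R_3}$ and $z^{\rm LAG2}$.
- $\mathscr L_3=\{(q,y,v):(q,y,v,v)\in\operatorname{conv}(\breve{\mathcal S})\}$, with value $z^{\rm LAG3}$. The original definition also imposes $\sum_jv_{ilj}\le u_lq_{il}$, which is redundant by the next observation.

A *selection* $\sigma\in\prod_lI_l$ picks one input for each pool. A random selection $\sigma$ and a random flow $\tilde y$, defined on a common finite probability space, *represent* $(q,y,v)$ *on the arc* $(l,j)$ if

$$\mathbf P(\sigma_l=i)=q_{il}\quad\text{and}\quad\mathbf E\big([\sigma_l=i]\,\tilde y_{lj}\big)=v_{ilj}\qquad\forall i\in I_l.\tag{2}$$

**Observation 2.1** *Let $q\in\Delta$ and $(y,v)\in M$. The point $(q,y,v)$ belongs to*

1. *$\mathscr R_2$ if and only if it lies in $\mathscr{PQ}$ and, for each pool–output arc $(l,j)$, it is represented on that arc by some $\sigma$ and some $\tilde y_{\cdot j}\in Y_j$ with mean $y_{\cdot j}$;*
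2. *$\mathscr C_J$ if and only if it lies in $\mathscr{PQ}$ and, for each $j$, one such pair represents it on all arcs from pools to $j$;*
3. *$\mathscr R_3$ if and only if, for each pool $l$, it is represented on all arcs leaving $l$ by some $\sigma$ and some $\tilde y\in F$ with mean $y$;*
4. *$\mathscr L_2$ if and only if one such pair represents it on all pool–output arcs;*
5. *$\mathscr L_3$ if and only if the pair in part 4 can be chosen together with a random $\tilde v$ satisfying $(\tilde y,\tilde v)\in M$ and $\mathbf E\tilde v=v$.*

*Proof* The RLT constraints of $\tilde{\mathcal S}$ for pool $l$ say that the linearizations $x^i$ of the vectors $q_{il}y$ satisfy $x^i\in q_{il}F$, $\sum_ix^i=y$ and $x^i_{lj}=v_{ilj}$. Given these vectors, take $\sigma_l=i$ and $\tilde y=x^i/q_{il}$ with probability $q_{il}$. Conversely, take $x^i=\mathbf E([\sigma_l=i]\tilde y)$. The same argument applies to $\mathcal S_j$.

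For the convex hulls, the products are linear in $q$ when $y$ is fixed. We may therefore restrict $q$ to the vertices of $\Delta$, which are the selections. In parts 3–5, membership in $\mathscr{PQ}$ follows from (2) and $\tilde y_{l\cdot}\in Y_l$. □

**Observation 2.2**
$$z^{pq}=z^{R_1}\le z^{R_2}\le\min\{z^{S_J},z^{R_3}\}\le\max\{z^{S_J},z^{R_3}\}\le z^{\rm LAG2}\le z^{\rm LAG3}\le z^*\le z^{pq}/n\le0.$$

*Proof* The new variables of $\mathscr R_1$ are not linked to $v$, so they can be set to the exact products. Observation 2.1 gives the inequalities up to $z^*$. The inequality $z^*\le z^{pq}/n$ is due to Dey and Gupte (2015): a point of $M$ splits by destination into $n$ flows, and each is feasible with $q_{il}=v_{ilj}/y_{lj}$ at the pools it uses. Finally, the zero flow is feasible. □

*Remark 2.1* Most of this chain appears in Gupte et al. (2017). The inequality $z^{\rm LAG2}\le z^{\rm LAG3}$ corrects their statement that these bounds are incomparable. In particular, the value below $z^{pq}$ that they report for the instance `RT2` cannot be the minimum of $c^\top y$ over $\mathscr L_3$.

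## 3 Upper bounds on the gain

Fix $(q,y,v)\in\mathscr{PQ}$. To prove $z\le\alpha z^{pq}$ for a relaxation with value $z$, it suffices to find $q'\in\Delta$ such that $(q',\alpha y,\alpha v)$ belongs to it. Since $(\alpha y,\alpha v)\in M$ for $\alpha\in[0,1]$, the specifications play no further role.

### 3.1 Building random flows

Each pool will offer flow to the outputs according to its selected input. Each output will accept part of what it is offered, and the inflows of the pools will be filled in last.

Let $T_l=\sum_iy_{il}$ be the throughput of pool $l$. Let $\hat q_{il}=y_{il}/T_l$ be its actual input proportions, with $\hat q_{il}=q_{il}$ if $T_l=0$.

**Lemma 3.1** *Let $Z\ge0$ be a vector on the arcs entering outputs, with $Z_{l\cdot}\in Y_l$ for all pools, $Z_{ij}\le y_{ij}$ on input–output arcs, and $\sum_tZ_{tj}\le u_j$ for all outputs. Suppose that supply is ample or that $\sum_jZ_{lj}\le T_l$ for all $l$. Then $Z_{il}:=\hat q_{il}\sum_jZ_{lj}$ extends $Z$ to a flow in $F$. This extension is linear, and it recovers $y$ from its restriction.*

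*Proof* Only the capacities of inputs and of input–pool arcs need checking. With ample supply, $Z_{il}\le u_l\le u_{il}$ and the input capacities are redundant. In the other case $Z_{il}\le y_{il}$. □

The next lemma is a standard feasibility condition, of the type used by Border (1991) for auctions. The output capacity is scaled to one.

**Lemma 3.2** *Let $X_h\ge0$, $h\in H$, be finitely many random variables on a finite probability space, and let $d_h\ge0$. If*

$$\mathbf E\min\Big\{1,\sum_{h\in S}X_h\Big\}\ge\sum_{h\in S}d_h\qquad\forall S\subseteq H,\tag{3}$$

*then there are random variables $0\le Z_h\le X_h$ on the same space with $\sum_hZ_h\le1$ and $\mathbf EZ_h=d_h$.*

*Condition (3) holds with $d_h=\frac34\mathbf EX_h$ whenever $\sum_h\mathbf EX_h\le1$ and the sum of the nonconstant $X_h$ never exceeds $1$.*

*Proof* Join a source to each $h$ with capacity $d_h$. Join $h$ to each outcome $\omega$ with capacity $\mathbf P(\omega)X_h(\omega)$, and join $\omega$ to a sink with capacity $\mathbf P(\omega)$. A cut whose source side meets $H$ in $S$ has capacity at least $\sum_{h\notin S}d_h+\mathbf E\min\{1,\sum_{h\in S}X_h\}$. By (3), some flow saturates all source arcs. Let $Z_h(\omega)$ be its value on $(h,\omega)$ divided by $\mathbf P(\omega)$.

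For the second claim, write $\sum_{h\in S}X_h=s+X$, where $s\in[0,1]$ is constant and $X\in[0,1]$. Put $w=s+\mathbf EX\le1$. Since $(s+X-1)^+\le sX$, the left side of (3) is at least $w-s\,\mathbf EX\ge w-w^2/4\ge\frac34w$. □

### 3.2 Convexifying at the outputs

The constant $3/4$ is familiar from budgeted allocation (Chakrabarty and Goel, 2010). Here it arises because a vertex of a continuous knapsack polytope has at most one fractional coordinate.

**Theorem 3.1** *For every standard instance satisfying Assumption 2.1, $z^{R_2}\le z^{S_J}\le\frac34z^{pq}$.*

*Proof* Fix $j$ and scale so that $u_j=1$. For each arc $(t,j)$, let $\kappa_t=\min\{u_{tj},1\}$ and $\zeta_t=y_{tj}/\kappa_t$. Assumption 2.1 gives $\kappa_l=u_{lj}$ for pools.

The vector $\zeta$ lies in the polytope $\{x:0\le x\le1,\ \sum_t\kappa_tx_t\le1\}$. Draw a random vertex of this polytope with mean $\zeta$. Round its fractional coordinate, if there is one, to $0$ or $1$ without changing the mean. Call the resulting binary vector $\chi$.

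Conditionally on the vertex, the offers $\kappa_t\chi_t$ satisfy the second part of Lemma 3.2. We obtain a random $Z\in Y_j$ with $Z_t\le\kappa_t\chi_t$ and $\mathbf EZ=\frac34y_{\cdot j}$.

Given $\chi$ and $Z$, let each pool $l$ adjacent to $j$ select input $i$ with probability

$$\frac{v_{ilj}}{y_{lj}}\ \text{ if }\chi_l=1,\qquad\frac{q_{il}-v_{ilj}/u_{lj}}{1-\zeta_l}\ \text{ if }\chi_l=0.$$

These are probability distributions because $v_{ilj}\le u_{lj}q_{il}$ and $\sum_iv_{ilj}=y_{lj}$. A case with a zero denominator never occurs. We have $\mathbf P(\sigma_l=i)=q_{il}$. Since $Z_l=0$ when $\chi_l=0$, we also have $\mathbf E([\sigma_l=i]Z_l)=\frac34v_{ilj}$. Hence $(q,\frac34y,\frac34v)\in\mathscr C_J$. □

### 3.3 RLT over the flow polytope

**Theorem 3.2** *For every standard instance satisfying Assumption 2.1, $z^{R_3}\le\frac12z^{pq}$. If supply is ample, then $z^{R_3}\le\frac34z^{pq}$.*

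*Proof* Let $q'=(q+\hat q)/2$. Fix a pool $l$ and draw $\sigma_l$ from $q'_{\cdot l}$. When $\sigma_l=i$, put

$$Z_{lj}=\frac{v_{ilj}}{q_{il}+\hat q_{il}},\qquad Z_{tj}=y_{tj}\,\frac{u_j-Z_{lj}}{2u_j-y_{lj}}\quad(t\ne l).$$

Then $Z_{l\cdot}\in Y_l$ and $\sum_jZ_{lj}\le T_l$. Since $Z_{lj}\le u_{lj}\le u_j$ and $2u_j-y_{lj}\ge u_j$, we have $0\le Z_{tj}\le y_{tj}$ and $\sum_{t\ne l}Z_{tj}\le u_j-Z_{lj}$. Lemma 3.1 therefore extends $Z$ to a flow in $F$.

We have $\mathbf E([\sigma_l=i]Z_{lj})=v_{ilj}/2$. It follows that $\mathbf EZ_{lj}=y_{lj}/2$ and then $\mathbf EZ_{tj}=y_{tj}/2$. Hence $(q',y/2,v/2)\in\mathscr R_3$.

With ample supply, draw $\sigma_l$ from $q_{\cdot l}$ instead. At output $j$, use the offers $[\sigma_l=i]\,v_{ilj}/q_{il}$ for $q_{il}>0$ and the constant offers $y_{tj}$ for $t\ne l$. After division by $u_j$, the second part of Lemma 3.2 applies. Lemma 3.1 then gives $(q,\frac34y,\frac34v)\in\mathscr R_3$. □

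### 3.4 Convexifying over the flow polytope

For $\mathscr L_2$, all pools must select their inputs simultaneously, and two requirements compete. Selecting input $i$ with probability $q_{il}$ and offering $v_{il\cdot}/q_{il}$ respects the outgoing capacities, but may need more material than the inputs can deliver. Using $\hat q_{il}$ respects the supplies, but may violate the outgoing capacities.

We interpolate between $q$ and $\hat q$ with a random parameter $\beta$ that is *shared by all pools*. Its density $e^\beta/(e-1)$ is known from submodular maximization (Filmus and Ward, 2014). The following estimate is the core of the argument.

**Lemma 3.3** *Let $H_0,H_1$ be disjoint finite sets whose elements have sizes $s_h\in(0,1]$ and weights $w_h>0$, with total weight $w\le1$. For $\beta\in[0,1]$, let $N_h$ be independent Poisson variables with means*

$$\beta\,\frac{w_h}{s_h}\quad(h\in H_0),\qquad(1-\beta+\beta s_h)\,\frac{w_h}{s_h}\quad(h\in H_1),\tag{4}$$

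*and let $\Phi(\beta)=\mathbf E\min\{1,\sum_hs_hN_h\}$. Then $\int_0^1e^\beta\Phi(\beta)\,d\beta\ge(e-2)w$.*

*Proof* We may assume $w>0$. Let $\tau$ and $\rho$ be the total weights of $H_0$ and $H_1$. Put $D=\sum_{h\in H_1}w_hs_h\le1$ and $W=\sum_{h\in H_1}s_hN_h$. Then

$$\mathbf EW=(1-\beta)\rho+\beta D\le1-\beta(1-D).$$

We have $(1-W-\sum_{H_0}s_hN_h)^+\le(1-W)^+\prod_{H_0}(1-s_h)^{N_h}$, and $\mathbf E(1-s_h)^{N_h}=e^{-\beta w_h}$ for $h\in H_0$. Therefore

$$1-\Phi(\beta)\le e^{-\beta\tau}\,\mathbf E(1-W)^+.\tag{5}$$

Let $U$ have the distribution that $W-\mathbf EW$ has at $\beta=0$, so that $\mathbf EU=0$ and $\mathbf EU^2=D$. The Poisson means on $H_1$ are nonincreasing in $\beta$. Hence, for every $\beta$, the variable $U$ is distributed as $W-\mathbf EW$ plus an independent variable of mean zero. Jensen's inequality gives $\mathbf E(W-1)^+\le\mathbf E(U-\beta(1-D))^+$. Since $(1-W)^+=1-W+(W-1)^+$, we obtain

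$$\mathbf E(1-W)^+\le1-(1-\beta)\rho-k(\beta),\qquad\text{where }k(\beta):=\beta D-\mathbf E\big(U-\beta(1-D)\big)^+.\tag{6}$$

We next show that $k$ is nonnegative on average. For every real $x$,

$$\int_0^1\big(x-\beta(1-D)\big)^+d\beta\le\frac{(x+D)^2}{2(1+D)}.\tag{7}$$

There are three cases.

- If $x\le0$, the left side is zero.
- If $x\ge1-D$, the left side is $x-(1-D)/2$, and the right side exceeds it by $(x-1)^2/(2(1+D))$.
- If $0<x<1-D$, the left side is $x^2/(2(1-D))$, and (7) follows from $x+D\ge x/(1-D)$.

Substituting $U$ in (7) and taking expectations makes the right side equal to $D/2$. Thus $\int_0^1k(\beta)\,d\beta\ge0$. Both $k(\beta)$ and $e^{\beta(1-\tau)}$ are nondecreasing, so Chebyshev's integral inequality gives $\int_0^1e^{\beta(1-\tau)}k(\beta)\,d\beta\ge0$. Combining this with (5) and (6) yields

$$\int_0^1e^\beta\big(1-\Phi(\beta)\big)\,d\beta\le\Psi(\rho,\tau):=\int_0^1e^\beta e^{-\beta\tau}\big(1-(1-\beta)\rho\big)\,d\beta.$$

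Clearly $\Psi(0,0)=e-1$. If $\rho+\tau=1$, the integrand is the derivative of $(\beta-1)e^{\beta\rho}$, and so $\Psi(\rho,\tau)=1$.

Finally, $\theta\mapsto\Psi(\theta\rho,\theta\tau)$ is convex on $[0,1/w]$, because its integrand is a product of nonnegative, nonincreasing, convex functions of $\theta$. Hence $\Psi(\rho,\tau)\le(1-w)(e-1)+w=(e-1)-(e-2)w$, which proves the lemma. □

**Theorem 3.3** *For every standard instance satisfying Assumption 2.1,*
$$z^{\rm LAG2}\le\frac{e-2}{e-1}\,z^{pq}.$$
*If supply is ample, then $z^{\rm LAG2}\le(1-1/e)\,z^{pq}$.*

*Proof* Let $\alpha=(e-2)/(e-1)$ and $m_{il}=\max\{q_{il},\hat q_{il}\}$. Draw $\beta\in[0,1]$ with density $e^\beta/(e-1)$. Given $\beta$, let the pools select independently, with

$$\mathbf P(\sigma_l=i\mid\beta)=\beta q_{il}+(1-\beta)\hat q_{il}.$$

Let $q'_{il}=\mathbf P(\sigma_l=i)$.

*Offers.* Fix an output $j$ and scale so that $u_j=1$. We create two kinds of items.

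- Each pair $h=(i,l)$ with $v_{ilj}>0$ is an item of weight $w_h=v_{ilj}$ and size $s_h=v_{ilj}/m_{il}$. It is active when $\sigma_l=i$.
- Each input–output arc $h=(i,j)$ with $y_{ij}>0$ is an item with $w_h=s_h=y_{ij}$. It is always active.

The offer $X_h$ is $s_h$ if $h$ is active and $0$ otherwise. The weights sum to at most $1$. Assumption 2.1 gives $v_{ilj}\le q_{il}$, and hence $s_h\le q_{il}/m_{il}\le1$ for $h=(i,l)$.

Let $H_1$ consist of the pairs with $\hat q_{il}>q_{il}$, and let $H_0$ consist of all other items. Given $\beta$, the probability $a_h$ that $h$ is active is at least the mean in (4). For a pair in $H_0$ this holds because $w_h/s_h=q_{il}$, and for an input–output arc it is trivial. For a pair in $H_1$ it holds because $w_h/s_h=\hat q_{il}$ and $q_{il}\ge s_h\hat q_{il}$.

*Acceptance.* Fix a set $S$ of items and condition on $\beta$. Group the items of $S$ by pool, with each input–output arc in a group of its own. The groups are independent, and at most one item in each group is active.

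For $R\ge0$, the function $g(x)=\min\{1,R+x\}-\min\{1,R\}$ is concave with $g(0)=0$, and hence subadditive on $[0,\infty)$. If the $N_h$ are independent Poisson variables with means $a_h$, then summing over one group gives

$$\mathbf Eg\Big(\sum_hs_hN_h\Big)\le\sum_ha_hg(s_h)=\mathbf Eg\Big(\sum_hX_h\Big).$$

Apply this to one group at a time, conditioning on the total $R$ of the other groups. It follows that replacing every $X_h$ by $s_hN_h$ does not increase $\mathbf E\min\{1,\sum_{h\in S}X_h\}$. Neither does lowering the Poisson means to (4). Averaging over $\beta$ and applying Lemma 3.3 to $S$, we get

$$\mathbf E\min\Big\{1,\sum_{h\in S}X_h\Big\}\ge\alpha\sum_{h\in S}w_h.$$

The offers depend only on $\sigma$, which takes finitely many values. Lemma 3.2 therefore gives functions $0\le Z_h\le X_h$ of $\sigma$ that respect the capacity of $j$ and have means $\alpha w_h$.

*Inflows.* Do this for every output, undo the scaling, and let $Z_{lj}$ be the amount that $j$ accepts from $l$. When $\sigma_l=i$, we have $Z_{l\cdot}\le v_{il\cdot}/m_{il}$. Since $m_{il}\ge q_{il}$, this implies $Z_{l\cdot}\in Y_l$. Since $m_{il}\ge\hat q_{il}$, it implies $\sum_jZ_{lj}\le T_l$. Lemma 3.1 extends $Z$ to a random flow in $F$ with mean $\alpha y$. As $\mathbf E([\sigma_l=i]Z_{lj})=\alpha v_{ilj}$, we conclude that $(q',\alpha y,\alpha v)\in\mathscr L_2$.

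With ample supply, the bound by $T_l$ is not needed. Take $\beta=1$ and $m_{il}=q_{il}$, and put all items in $H_0$. For a set of weight $w\le1$, inequality (5) gives $\Phi(1)\ge1-e^{-w}\ge(1-1/e)w$. The rest of the proof is unchanged. □

Theorem 3.3 limits every family of valid inequalities for $\operatorname{conv}(\tilde{\mathcal S})$, however it is generated. This includes all higher levels of RLT applied to $\tilde{\mathcal S}$.

## 4 Lower bounds on the gain

All instances from now on have $u_{st}=\min\{u_s,u_t\}$, so they satisfy Assumption 2.1. Those in this section have one specification.

### 4.1 Labelled instances

Give each input a label $\lambda_i$, and each output a label $\mu_j$ and a unit profit $\pi_j$. Use the labels as specification levels, with $\mu_j^{\min}=\mu_j^{\max}=\mu_j$. A point is *pure* if $y_{ij}=0$ and $v_{ilj}=0$ whenever $\lambda_i\ne\mu_j$. Its *profit* is $\sum_j\pi_j\sum_ty_{tj}$.

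**Lemma 4.1** *There are arc costs for which the value of each relaxation in §2 is the negative of the largest profit of its pure points.*

*Proof* Take $c_{il}=\Lambda\lambda_i^2$, $c_{lj}=-\Lambda\mu_j^2-\pi_j$ and $c_{ij}=\Lambda(\lambda_i^2-\mu_j^2)-\pi_j$. By (1), every point of $M$ satisfies

$$c^\top y=\Lambda\sum_{i,j}(\lambda_i-\mu_j)^2\Big(y_{ij}+\sum_lv_{ilj}\Big)-\text{profit}.$$

Each relaxation is a polytope that does not depend on $\Lambda$ and contains the zero flow. For large $\Lambda$, all of its vertices that are not pure have positive cost. □

We will repeatedly use one consequence of (2). In a representation of a pure point, $\tilde y_{lj}$ can be positive only when $\sigma_l$ has the same label as $j$.

### 4.2 RLT relaxations

The first example adapts the gap instance for budgeted allocation of Andelman and Mansour (2004).

*Example 4.1* One pool is fed by inputs $1,2$ and feeds outputs $1,2$. These five nodes have capacity $1$. An input $d_j$ of capacity $1/2$ feeds output $j$ directly. Input $j$, input $d_j$ and output $j$ have label $j$, and both unit profits are $1$. Supply is ample.

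Taking $q_{jl}=v_{jlj}=y_{d_jj}=1/2$ gives a pure point of $\mathscr{PQ}$ with profit $2$. At a pure point of $\mathscr R_2$, output $j$ receives at most $1$ when $\sigma_l=j$ and at most $1/2$ otherwise. The profit is thus at most $\sum_j\big(q_{jl}+(1-q_{jl})/2\big)=3/2$. Hence $z^{pq}/z^{R_2}\ge4/3$, and the same holds for $z^{S_J}$ and $z^{R_3}$.

*Example 4.2* Let $B\ge3$. One pool of capacity $B^2$ is fed by inputs $0,1$, which have capacities $B$ and $1$. It feeds outputs $0,1$, which have capacities $B^2$ and $1$ and unit profits $1/B$ and $1$. Each input and output is labelled by its name.

The values $q_{0l}=1/B$, $v_{0l0}=B$ and $q_{1l}=v_{1l1}=1-1/B$ define a pure point of $\mathscr{PQ}$ with profit $2-1/B$. No flow in $F$ sends more than $B+1$ through the pool. A pure point of $\mathscr R_3$ therefore has $v_{0l0}\le(B+1)q_{0l}$ and $v_{1l1}\le q_{1l}$, and its profit is at most $1+1/B$. Hence $z^{pq}/z^{R_3}\to2$ as $B\to\infty$.

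*Remark 4.1* The example does not depend on the pool capacity exceeding the total supply. We may add a third input with capacity $B^2$ and label $2$, which pure points never use.

*Remark 4.2* Proposition 3.6(3) of Gupte et al. (2017) asserts that $z^{\rm LAG2}=z^{pq}$ when the capacities of inputs and outputs are implied by the arc capacities. Example 4.2 satisfies this hypothesis but not the conclusion. The reason is that flow balance is redundant in $\mathscr{PQ}$ but not in $\tilde{\mathcal S}$.

### 4.3 Lagrangian relaxations

We start from the usual gap construction for coverage problems, and then combine it with Example 4.2.

*Example 4.3* Let $m\ge2$, $p=m^2+m$ and $C=\binom{p-1}{m-1}$. There are $p$ pools, each with its own $m$ inputs labelled $1,\dots,m$. All of these nodes have capacity $C$, so supply is ample. For every label $k$ and every set $P$ of $m$ pools, there is an output $(k,P)$ fed by the pools in $P$. It has label $k$, capacity $1$ and unit profit $1/\big(m\binom pm\big)$.

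Set all proportions to $1/m$, and send $1/m$ along every path whose end nodes have equal labels. This is a pure point of $\mathscr{PQ}$ with profit $1$.

Now consider one outcome in the representation of a pure point of $\mathscr L_2$. Let $p_k$ be the number of pools that select label $k$, and let $\beta=\sum_{k=1}^mp_k/p$. Output $(k,P)$ receives nothing if $P$ avoids these $p_k$ pools. The fraction of such sets $P$ is

$$\prod_{r=0}^{m-1}\Big(1-\frac{p_k}{p-r}\Big)^+\ge\Big(\big(1-p_k/m^2\big)^+\Big)^m.$$

The right side is convex in $p_k$. Averaging over $k$, the profit of this outcome is at most

$$1-\Big(1-\frac{\beta(m+1)}{m^2}\Big)^m=1-e^{-\beta}+O(1/m),\tag{8}$$

uniformly for $\beta\in[0,1]$. In the present example $\beta=1$. Hence $z^{pq}/z^{\rm LAG2}\to e/(e-1)$ as $m\to\infty$.

*Example 4.4* In Example 4.3, let $B=m^2C$ and raise the pool capacities to $mB$. Give each pool one more input of its own, with label $0$ and capacity $B$. Give it also an output of its own, with label $0$, capacity $mB$ and unit profit $\Omega/(pB)$.

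At each pool, assign proportion $1/m$ to label $0$ and send $B$ units from the new input to the new output. Assign proportion $(m-1)/m^2$ to each other label, and send that amount along each path used in Example 4.3. This is a pure point of $\mathscr{PQ}$ with profit $\Omega+1-1/m$.

No flow in $F$ sends more than $B+mC=(1+1/m)B$ through a pool. In any outcome representing a pure point of $\mathscr L_2$, only the $(1-\beta)p$ pools that select label $0$ can serve their new outputs. By (8), the profit is at most

$$\Omega(1-\beta)+1-e^{-\beta}+O(1/m).$$

The main term is concave in $\beta$ and is largest when $e^{-\beta}=\Omega$, that is, at $\beta=\Omega$. There it equals $(1-\Omega)(1+\Omega)$. Hence $\liminf_{m\to\infty}z^{pq}/z^{\rm LAG2}\ge1/(1-\Omega)$.

The relaxation $\mathscr L_3$ behaves differently, because each of its random flows must satisfy the specifications. It can therefore detect capacities that are implied only by a recipe.

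*Example 4.5* One pool is fed by inputs $1,\dots,n$, where input $i$ has level $i$. It feeds outputs $1,\dots,n$, each of which requires level exactly $0$. An input $d_j$ with level $-j$ and capacity $1$ feeds output $j$ directly. All other nodes have capacity $n+1$, so supply is ample. The costs are $c_{il}=2i^2$, $c_{lj}=2j^2-1$ and $c_{d_jj}=-4j^2$.

Every point of $M$ satisfies $\sum_iiv_{ilj}=jy_{d_jj}$. This implies $v_{jlj}\le1$ and

$$c^\top y=\sum_{i,j}\big(2(i-j)^2-1\big)v_{ilj}\ge-\sum_j\Big(v_{jlj}-\sum_{i\ne j}v_{ilj}\Big)\ge-n.\tag{9}$$

Let $\sigma_l$ be uniform. When $\sigma_l=j$, send $n$ units along $(j,l,j)$ and one unit along every input–output arc. This represents the point with $v_{jlj}=y_{d_jj}=1$ for all $j$, which lies in $M$ and has cost $-n$. So $z^{pq}=z^{\rm LAG2}=-n$.

In $\mathscr L_3$, every outcome satisfies $\tilde y_{lj}\le1+\sum_{i\ne j}\tilde v_{ilj}$. Then (2) gives $v_{jlj}\le q_{jl}+\sum_{i\ne j}v_{ilj}$, and (9) gives $c^\top y\ge-1$. By Observation 2.2, $z^{\rm LAG3}=z^*=-1$.

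Together with Observation 2.2 and Theorems 3.1–3.3, these examples prove the following.

**Theorem 4.1** *Over standard instances that satisfy Assumption 2.1 and have $z^{pq}<0$, the suprema of $z^{pq}/z$ are as stated in Table 1. The table remains valid for instances with one specification and $u_{st}=\min\{u_s,u_t\}$.*

## 5 Tractability of the Lagrangian bounds

One might hope for a tractable relaxation, not necessarily $\mathscr L_2$ or $\mathscr L_3$ itself, that is almost as strong as one of them. We rule this out by giving hard instances on which the Lagrangian bounds are exact. The number of specifications is now unrestricted.

Alfaki and Haugland (2013) and Dey and Gupte (2015) reduced the stable set problem to pooling with one pool. With one pool, however, $\mathscr L_3$ has a disjunctive formulation of polynomial size. We use one pool for each edge instead.

**Proposition 5.1** *From a graph $\Gamma$ with $n$ vertices and $m$ edges, one can construct in polynomial time an instance with ample supply, $n$ outputs, and $O(n+m)$ nodes, arcs and specifications, with the following property. Both $\mathscr L_3$ and the convex hull of the feasible flows project, on $n$ of the flow variables, onto the stable set polytope of $\Gamma$.*

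*Proof* The outputs are the vertices, and they have capacity $n$. Each edge $l=\{j,j'\}$ is a pool that feeds $j$ and $j'$ and has its own two inputs $(l,j)$ and $(l,j')$. An input $d_j$ feeds $j$ directly. Inputs and pools have capacity $1$.

There is one specification per input, with level $1$ at that input and $0$ at all others. Output $j$ requires a blend of equal parts of $d_j$ and of the inputs $(l,j)$ with $l\ni j$. Write $x_j=y_{d_jj}\in[0,1]$. Every point of $M$ then satisfies $y_{lj}=x_j$ and $v_{(l,j')lj}=0$ for each edge $l=\{j,j'\}$.

Take a point of $\mathscr L_3$ and an outcome $(\sigma,\tilde y,\tilde v)$ of its representation. If $\tilde x_j>0$, then $\tilde y_{lj}>0$ for every edge $l\ni j$, and (2) forces $\sigma_l=(l,j)$. The support of $\tilde x$ is therefore a stable set. So $\tilde x$ lies in the stable set polytope, and so does $x=\mathbf E\tilde x$.

Conversely, the incidence vector of a stable set comes from a feasible flow, because each pool then serves at most one output. □

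**Theorem 5.1** *Let $\varepsilon>0$ and suppose that* P $\ne$ NP. *Consider standard instances with ample supply, $u_{st}=\min\{u_s,u_t\}$, and any number of specifications. No polynomial time algorithm always returns a number $z$ satisfying*

1. $\big(\frac e{e-1}-\varepsilon\big)z^{\rm LAG2}\le z\le z^*$.

*The same is true for*

2. $n^{1-\varepsilon}z^{\rm LAG3}\le z\le z^*$.

*Proof* For every $\delta>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover all elements from those in which any $k$ sets cover at most a fraction $1-1/e+\delta$ of them (Feige, 1998, proof of Theorem 5.3).

Given a set system on $n$ elements, create an input of capacity $kn$ for each set, $k$ pools of capacity $n$, and an output of capacity $1$ for each element. Include all input–pool arcs with cost $0$ and all pool–output arcs with cost $-1$. For each element $j$, introduce a specification with level $0$ at the sets containing $j$ and level $1$ at the others. Output $j$ requires level $0$ of this specification and has no other requirement.

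Then $v_{ilj}=0$ on $M$ whenever $j\notin i$. By (2), each outcome representing a point of $\mathscr L_2$ serves only elements covered by the $k$ selected sets. Conversely, all elements covered by any $k$ sets can be served by a feasible flow. So $-z^{\rm LAG2}=-z^*$ is the maximum coverage, and part 1 follows.

For part 2, use Proposition 5.1 with objective $-\sum_jx_j$. Then $-z^{\rm LAG3}=-z^*$ is the stability number of $\Gamma$, which is NP-hard to approximate within a factor $n^{1-\varepsilon}$ (Zuckerman, 2007). □

Both thresholds are sharp. By Theorem 3.3 and Observation 2.2, the choice $z=z^{pq}$ satisfies both conditions with $\varepsilon=0$.

*Remark 5.1* Proposition 5.1 also gives size bounds that need no complexity assumption. Consider a lifted relaxation of the feasible flows whose constraints do not depend on $c$, and whose value is at least $\gamma z^{\rm LAG3}$ for every $c$. On the instances of Proposition 5.1, it is a formulation of the weighted stable set problem within a factor $\gamma$.

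Göös et al. (2018) constructed graphs on $n$ vertices whose stable set polytopes have extension complexity at least $2^{an/\log n}$, for a constant $a>0$. For $\gamma=1$, an LP of the above kind therefore needs that many inequalities. In a recent preprint, Pelleriti and Pokutta (2026, Main Theorem 4) give, for every fixed $\gamma\ge1$, bounded-degree graphs whose linear and semidefinite formulations within a factor $\gamma$ have size exponential in $n$. That bound transfers in the same way.

## 6 Conclusions

We measured how far the RLT and Lagrangian relaxations of Gupte et al. (2017) can improve the *pq*-bound on standard instances satisfying Assumption 2.1. Those that convexify using only the flow constraints gain at most a constant factor, whatever the size of the network and the number of specifications. They may still close a small gap, but they cannot repair a large one. The relaxation that also uses the specifications can gain the full factor $n$. With an unrestricted number of specifications, it is NP-hard to approximate within $n^{1-\varepsilon}$.

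One entry of Table 1 is not exact. Without ample supply, the worst-case gain of $z^{\rm LAG2}$ lies between $2.310$ and $2.393$, and we do not know its value. Our upper bounds are proved only for networks without arcs between pools.
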